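# On the Hardness of Approximating $\ell_1$-Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every fixed $\varepsilon>0$, no polynomial-time algorithm distinguishes $N$-point metrics that embed isometrically into $\ell_1$ from metrics that require distortion greater than $(\log N)^{1/10-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. Under the same assumption, an $\ell_1$ metric given by its distances cannot be efficiently embedded with that distortion. Nor can it be rounded, within that factor, to a solution of SPARSEST-CUT with general demands. The proofs make no use of unique games.

## 1. Introduction

In the $\ell_1$-DISTORTION problem the input is a metric $\rho$ on a set $V$ of $N$ points, given as a matrix of rational distances. The goal is to compute $c_1(\rho)$, the least $K$ for which some map $\Phi:V\to\ell_1$ satisfies
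$$\rho(a,b)\le\|\Phi(a)-\Phi(b)\|_1\le K\rho(a,b)\qquad\text{for all }a,b\in V.$$
There is no restriction on the dimension. If $c_1(\rho)=1$, we call $\rho$ an *$\ell_1$ metric*.

This quantity governs the approximation of cuts. When $\rho$ is used as a fractional solution to SPARSEST-CUT, the worst possible loss in passing from $\rho$ to a cut is exactly $c_1(\rho)$ [4, 19]. The standard algorithms therefore optimize over a tractable class of metrics that contains the $\ell_1$ metrics, and then embed the optimum into $\ell_1$.

Chawla, Krauthgamer, Kumar, Rabani and Sivakumar [11] showed that the Unique Games Conjecture rules out constant-factor approximations for SPARSEST-CUT. They asked whether the conjecture can be avoided and whether the factor can be improved. Their result concerns *optimizing* over $\ell_1$ metrics. It leaves open whether such metrics can be approximately *recognized*, and whether one can be rounded once it has been found.

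We prove that both tasks are hard within a factor of $(\log N)^{1/10-\varepsilon}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. Under this assumption, every polynomial-time recognizable class that contains the $\ell_1$ metrics, convex or not, also contains metrics of polylogarithmic distortion. Moreover, SPARSEST-CUT remains hard for an algorithm that is handed an $\ell_1$ metric and only has to compete with the value of that metric.

### 1.1. Known results on $\ell_1$-DISTORTION and SPARSEST-CUT

Bourgain's theorem gives $c_1(\rho)=O(\log N)$ [7], and constant-degree expanders attain this bound [19]. The Euclidean distortion $c_2(\rho)$ can be computed by semidefinite programming [19]. Following [3, 2], Chang, Naor and Ren [10] proved that $\ell_1$ metrics have Euclidean distortion $O(\sqrt{\log N})$. Hence $c_2$ approximates $c_1$ within $O(\sqrt{\log N})$, and we know of no better approximation. The metrics of negative type were once conjectured to form a tractable class of bounded $\ell_1$-distortion. Khot and Vishnoi refuted this [18], and Naor and Young obtained the lower bound $\Omega(\sqrt{\log N})$ [21].

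Deciding whether $c_1(\rho)=1$ is NP-complete [5]. We know of no published result that rules out a constant-factor approximation of $c_1$. Inapproximability is known for other embedding problems. These include embeddings into $\mathbb R^d$ for fixed $d$ [20], embeddings between two given finite metrics [17], and the $L_1\to L_2$ distortion of a subspace [6].

For SPARSEST-CUT, hardness within every constant was derived in [11, 18] from the Unique Games Conjecture of Khot [16]. Recent manuscripts of OpenAI give a proof of that conjecture [22]. They also give direct reductions showing hardness within every constant for MIN-UNCUT [23] and for uniform demands [24]. These cut reductions output capacities and demands. A reduction to $\ell_1$-DISTORTION has to do more. It must write down *every* distance of a metric that is a combination of good cuts, without knowing any of those cuts.

### 1.2. Zero-knowledge PCPs

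We obtain the distances from the following theorem of Gur, O'Connor and Spooner. It is [15, Theorem 2] with query bound $n$, in the black-box form of [15, Definitions 2.11 and 2.12].

**Theorem 1.1 (Zero-knowledge PCP theorem [15]).** *3SAT has a polynomial-time non-adaptive verifier that, on a formula $\varphi$ of length $n$, uses $O(\log n)$ random bits and reads $O(1)$ bits of a proof $\pi$. If $\varphi$ is unsatisfiable, every proof is accepted with probability at most $1/2$. If $\varphi$ is satisfiable, there is a distribution $\Pi$ on proofs that are accepted with probability $1$. Furthermore, there is a randomized polynomial-time simulator that, given a satisfiable $\varphi$ and at most $n$ positions, samples the restriction of $\pi\sim\Pi$ to those positions.*

The relevance of the simulator is as follows. Suppose that each point $a$ is a Boolean function $H_a$ of a few proof bits. For a satisfiable formula, the distances $\Pr_{\pi\sim\Pi}[H_a(\pi)\ne H_b(\pi)]$ form a convex combination of cuts, and the simulator lets us estimate each of them.

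### 1.3. Our results

**Theorem 1.2.** *There is a randomized algorithm that takes a 3CNF formula $\varphi$ of length $n$ and an integer $K\ge2$, runs in time*
$$2^{O((K\log K)^{10})}\cdot n^{O(K^4\log^5K)},$$
*and outputs a finite metric $\rho$ with the following properties.*

- *If $\varphi$ is satisfiable, then $c_1(\rho)=1$ with probability at least $0.9$.*
- *If $\varphi$ is unsatisfiable, then always $c_1(\rho)>K$.*

For constant $K$ the reduction takes polynomial time. Letting $K$ grow yields the following corollaries. In all three, $0<\varepsilon<1/10$ is fixed and **we assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$**.

**Corollary 1.3.** *No polynomial-time algorithm distinguishes $N$-point metrics with $c_1=1$ from those with $c_1>(\log N)^{1/10-\varepsilon}$. No polynomial-time algorithm embeds every given $N$-point $\ell_1$ metric into $\ell_1$ with distortion at most $(\log N)^{1/10-\varepsilon}$.*

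**Corollary 1.4.** *Given an $N$-vertex instance of* SPARSEST-CUT *with general demands and an $\ell_1$ metric on its vertices, no polynomial-time algorithm always finds a cut whose sparsity is at most $(\log N)^{1/10-\varepsilon}$ times that of the metric.*

**Corollary 1.5.** *No polynomial-time algorithm distinguishes unweighted $N$-vertex graphs whose shortest-path metric has $c_1\le4$ from those whose shortest-path metric has $c_1>(\log N)^{1/10-\varepsilon}$.*

**Techniques.** In place of a unique game we use $m$ players, every two of whom play an ordinary two-prover game. Resampling the questions of a few players changes only those players' honest answers. For an unsatisfiable formula, however, answers computed from the resampled questions are almost never close to a valid set of answers for the original ones.

We encode answers by unit vectors. The points of the metric are the cells cut out by the hyperplanes orthogonal to valid encodings. The boundary of any cut is then made of pieces of these hyperplanes, so its Gaussian gradient is a combination of valid encodings. This takes over the role of the Kahn–Kalai–Linial theorem, which was the bottleneck in [11], and it loses only polynomial factors.

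Several ingredients come from earlier work. Giving each pair of provers its own two-prover test is an idea of Chuzhoy and Naor [12]. Random linear scores, resampling comparisons, and the identification of queries that are equal as functions appear in [24]. To our recollection, Gaussian thresholds and their gradients are used in [23], and counting the cells of an arrangement controls the instance size in [25]. Lemma 2.5 is the rotation argument of Maurey and Pisier [26]. Broadbent and Grilo [8] used local simulation to prove hardness of a consistency problem for quantum marginals.

### 1.4. Preliminaries

**Two-prover games.** A game consists of a distribution $\mu$ on question pairs $(q,q')$ and, for each pair, a set of accepted answer pairs. Its *value* is the highest acceptance probability achievable by two provers who each see one question. Shared or private randomness does not increase the value. The next lemma is standard, and its proof is in Appendix A.

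**Lemma 1.6.** *For $0<s<1/2$ there is an $\ell=O(\log(1/s))$ such that, from $\varphi$, one can construct in time $n^{O(\ell)}$ a game with answers in $\{0,1\}^\ell$ and the following properties. Each question $q$ names at most $\ell$ positions of the proof in Theorem 1.1. Let $\pi(q)$ be the string of bits at those positions, padded with zeros. If $\pi$ is accepted with probability $1$, then $(\pi(q),\pi(q'))$ is accepted for every $(q,q')$ in the support of $\mu$. If $\varphi$ is unsatisfiable, the value of the game is at most $s$.*

**Cuts and $\ell_1$ metrics.** For $S\subseteq V$, let $\delta_S(a,b)$ be $1$ if $S$ contains exactly one of $a,b$, and $0$ otherwise. The distance functions induced by maps $V\to\ell_1$ are exactly the nonnegative combinations of the $\delta_S$ [13]. We use two simple consequences.

**Fact 1.7.** *If a symmetric function $e$ on pairs of distinct points takes values in $[(1-1/N)\Lambda,\Lambda]$, then $e$ is a nonnegative combination of cuts.*

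*Proof.* Let $\gamma_{ab}=\Lambda-e(a,b)\in[0,\Lambda/N]$. The function $\delta_{\{a\}}+\delta_{\{b\}}-\delta_{\{a,b\}}$ equals $2$ on the pair $\{a,b\}$ and $0$ on every other pair. Also, $\sum_a\delta_{\{a\}}$ equals $2$ on every pair. Therefore
$$e=\frac12\sum_a\Big(\Lambda-\sum_{b\ne a}\gamma_{ab}\Big)\delta_{\{a\}}+\frac12\sum_{\{a,b\}}\gamma_{ab}\,\delta_{\{a,b\}},$$
and all coefficients are nonnegative. □

**Fact 1.8.** *If $c_1(\rho)\le K$, there is a random function $f:V\to\{\pm1\}$ such that, for all $a,b$,*
$$\tfrac12\big(1-e^{-2\rho(a,b)}\big)\le\Pr[f(a)\ne f(b)]\le K\rho(a,b).$$

*Proof.* Choose $\rho'=\sum_Sy_S\delta_S$ with $y_S\ge0$ and $\rho\le\rho'\le K\rho$. Take independent Poisson variables $n_S$ with means $y_S$, and put $f(a)=(-1)^{\sum_{S\ni a}n_S}$. Then $f(a)\ne f(b)$ exactly when a Poisson variable of mean $\rho'(a,b)$ is odd. This has probability $\frac12(1-e^{-2\rho'(a,b)})\le\rho'(a,b)$. □

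**Arrangements and Gaussian space.** Removing $R$ hyperplanes through the origin from $\mathbb R^d$ leaves at most $(R+1)^d$ open convex *cells*. For rational hyperplanes, the cells can be listed in time polynomial in their number and the input size. To do so, insert the hyperplanes one at a time and test sign patterns by linear programming. A *facet* is a $(d-1)$-dimensional face shared by two cells.

Throughout, $\theta$ and $Z$ are independent standard Gaussian vectors in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. The *area* of a facet is the surface integral of the Gaussian density over it. A whole hyperplane through the origin has area $1/\sqrt{2\pi}$. Two jointly Gaussian standard variables with correlation $\cos\phi$, where $0\le\phi\le\pi$, have different signs with probability $\phi/\pi$.

**Organization.** Section 2 proves Theorem 1.2 and Corollary 1.3. Section 3 treats SPARSEST-CUT, and Section 4 treats graph metrics.

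## 2. Hardness of approximating $\ell_1$-DISTORTION

We describe the reduction in Section 2.1 and analyze the YES instance in Section 2.2. Section 2.3 develops the tools for the NO instance, which is analyzed in Section 2.4. Section 2.5 accounts for the size of the construction.

### 2.1. The reduction

At several steps the reduction may *abort*. It then outputs the shortest-path metric of an explicit constant-degree expander on $2^{O(K)}$ vertices, chosen large enough that $c_1>K$ [19].

**Parameters.** Set
$$\eta=\frac1{100K},\qquad L=\frac{32}{\eta^2},\qquad\beta=\frac\eta L,\qquad k=\lceil10\ln L\rceil,\qquad t=\frac{\eta^2}k.$$
Let $m$ be the least positive integer with
$$tm\ge4\ln(8m/\beta).\tag{1}$$
Apply Lemma 1.6 with $s=\eta\beta^2/(1000Lm^6)$, obtaining $\mu$ and $\ell$. Put $r=m(m-1)\ell$ and $\lambda=2^{-r}$. Since $r\ge m\ge1/t$, we have $\lambda\le\eta^2$. These numbers depend only on $K$, so by padding $\varphi$ we may assume $n\ge2r$.

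**Views and labelings.** A *view* is an array of questions $w=(w_{ij})$, indexed by ordered pairs of distinct $i,j\in[m]$, such that $(w_{ij},w_{ji})$ is in the support of $\mu$ whenever $i<j$. In a *random view* these $\binom m2$ pairs are drawn independently from $\mu$. We think of row $i$ as the questions of player $i$.

A *labeling* is an array $x=(x_{ij})$ of answers with the same indices. Let $X$ be the set of all $2^r$ labelings, and let $x_i$ denote row $i$ of $x$. The *agreement* $\operatorname{agr}(x,y)$ is the fraction of players $i$ with $x_i=y_i$.

A labeling is *valid* for $w$ if, for all $i<j$, the answers $(x_{ij},x_{ji})$ are accepted on the questions $(w_{ij},w_{ji})$. Let $\Omega_w$ be the set of valid labelings. A view names at most $r$ proof positions. Any assignment $\pi$ to these positions gives the labeling $\pi(w)=(\pi(w_{ij}))$.

**The encoding.** Take orthonormal vectors $e_{i,\sigma}$, one for each player $i$ and each possible row $\sigma$, and define
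$$\psi(x)=\Big(\frac1{\sqrt m}\sum_{i=1}^me_{i,x_i}\Big)^{\otimes k}.$$
Thus $\langle\psi(x),\psi(y)\rangle=\operatorname{agr}(x,y)^k$.

Let $T$ be the set of all sums of at most $L$ vectors of the form $\pm\psi(x)$. Then $|T|=2^{O(rL)}$. Choose a matrix $\Gamma$ with $d=O(rL)$ rows and independent uniform entries $\pm1/\sqrt d$. By the Johnson–Lindenstrauss lemma in the form of [1], with probability at least $0.99$,
$$|z|/2\le|\Gamma z|\le2|z|\qquad\text{for all }z\in T.\tag{2}$$
Check (2), and abort if it fails. The encoding of $x$ is the unit vector
$$\xi(x)=\Gamma\psi(x)/|\Gamma\psi(x)|\in\mathbb R^d.$$
It is a positive multiple of an integer vector.

**The points.** The *cells of $w$* are the cells of the hyperplanes $\xi(x)^\perp$, $x\in\Omega_w$. Let $V$ consist of all pairs $(w,C)$ in which $C$ is a cell of the view $w$, and let $N=|V|$. For $\theta\in C$ we also write $[w,\theta]$ for the point $(w,C)$. If $a=[w,\theta]$ and $\pi(w)\in\Omega_w$, define
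$$H_a(\pi)=\operatorname{sign}\langle\theta,\xi(\pi(w))\rangle.$$
This value does not depend on the choice of $\theta$ within its cell.

**The distances.** For every unordered pair of views $w,w'$, possibly equal, run the simulator $M=100N^3/\lambda^2$ times on the positions named by $w$ or $w'$. Abort unless every run returns an assignment $\pi$ with $\pi(w)\in\Omega_w$ and $\pi(w')\in\Omega_{w'}$. Let $\nu_{ww'}$ be the empirical distribution of these assignments. For distinct points $a=(w,C)$ and $b=(w',C')$, set
$$\rho(a,b)=\lambda+\Pr_{\pi\sim\nu_{ww'}}[H_a(\pi)\ne H_b(\pi)].\tag{3}$$
Abort if $\rho$ violates a triangle inequality. Otherwise output $\rho$.

### 2.2. The YES instance

**Lemma 2.1.** *If $\varphi$ is satisfiable, then with probability at least $0.9$ the reduction does not abort and $\rho$ is an $\ell_1$ metric.*

*Proof.* Fix a matrix $\Gamma$ satisfying (2). Every proof in the support of $\Pi$ gives a valid labeling of every view. Hence all simulated assignments pass the validity check. Each such proof also defines a cut $a\mapsto H_a(\pi)$ of the whole set $V$. Therefore
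$$\rho_0(a,b)=\Pr_{\pi\sim\Pi}[H_a(\pi)\ne H_b(\pi)]$$
is a nonnegative combination of cuts.

The probability in (3) is an average of $M$ independent indicators with mean $\rho_0(a,b)$. By Hoeffding's inequality, it deviates from its mean by more than $\lambda/(2N)$ with probability at most $2e^{-50N}$. With probability at least $0.99$, no pair of points has such a deviation.

In that case $\rho-\rho_0$ satisfies the hypothesis of Fact 1.7 with $\Lambda=\lambda(1+\frac1{2N})$. So $\rho$ is a nonnegative combination of cuts. In particular it satisfies the triangle inequalities. □

### 2.3. Resampling, lists, and Gaussian gradients

Given a view $w$, define its random *perturbation* $w'$ as follows. Put each player in a set $J$ independently with probability $t$. Then treat each pair of players $\{i,j\}$ independently.

- If neither player is in $J$, keep both questions.
- If $j\in J$ and $i\notin J$, keep $w_{ij}$. Redraw the question of player $j$ from its conditional distribution under $\mu$ given $w_{ij}$.
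- If both players are in $J$, draw a fresh pair from $\mu$.

The result is a view, and the rows of the players outside $J$ are unchanged.

Let $B$ be any function from views to labelings, valid or not. Call $w$ *bad for $B$* if some $x\in\Omega_w$ satisfies
$$\Pr_{w'}\big[\operatorname{agr}(x,B(w'))\ge0.9\big]\ge\beta.$$

**Lemma 2.2.** *If $\varphi$ is unsatisfiable, then for every $B$, a random view is bad for $B$ with probability at most $32m^6s/\beta^2$.*

*Proof.* Fix a bad view $w$ and a labeling $x$ witnessing this. For now, probabilities refer to the choice of $J$ and $w'$. Let $\mathcal E_i$ be the event that $i\notin J$ and $B(w')_i=x_i$. We claim that some two players $i<j$ satisfy
$$\Pr[\mathcal E_i\text{ and }j\in J]\ge\frac\beta{8m^2},\qquad\Pr[\mathcal E_j\text{ and }i\in J]\ge\frac\beta{8m^2}.\tag{4}$$

Since $t\le10^{-4}$, the Chernoff bound and (1) give
$$\Pr[|J|>m/10]\le(10et)^{m/10}\le e^{-m/10}\le\beta/2.$$
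So with probability at least $\beta/2$, at least $0.8m$ of the events $\mathcal E_i$ occur. Let $I=\{i:\Pr[\mathcal E_i]\ge\beta/(4m)\}$. The union of the $\mathcal E_i$ with $i\notin I$ has probability at most $\beta/4$. Hence in some outcome at least $0.8m$ events occur and all their indices lie in $I$. This shows $|I|\ge0.8m$.

For $i\in I$, let $D_i$ be the set of $j\ne i$ for which the first inequality in (4) fails. If $\mathcal E_i$ occurs, then $J$ either meets $D_i$ or avoids it. Thus
$$\frac\beta{4m}\le\Pr[\mathcal E_i]\le m\cdot\frac\beta{8m^2}+(1-t)^{|D_i|}.$$
By (1), it follows that $|D_i|\le t^{-1}\ln(8m/\beta)\le m/4$. At most $|I|m/4$ pairs $\{i,j\}\subseteq I$ have $j\in D_i$ or $i\in D_j$. This is fewer than $\binom{|I|}2$, because $|I|-1\ge0.8m-1>m/2$. Any remaining pair satisfies (4), which proves the claim.

Now fix $i<j$. Let $p_{ij}$ be the probability that a random view has a valid labeling satisfying (4) for this pair. We construct a strategy for the two-prover game.

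The provers regard their questions as $w_{ij}$ and $w_{ji}$, and they draw the rest of $w$ from shared randomness. The first prover privately samples $J$. If $i\in J$ or $j\notin J$, it answers arbitrarily. Otherwise it samples $w'$ and answers $B(w')_{ij}$. It can do so because, for such a set $J$, the perturbation never reads $w_{ji}$. The second prover acts symmetrically, using independent private randomness.

Suppose that $w$ has a valid labeling $x$ satisfying (4). Then the provers answer $(x_{ij},x_{ji})$, and win, with probability at least $(\beta/(8m^2))^2$. The value of the game is at most $s$, so $p_{ij}\le64m^4s/\beta^2$. Summing over the $\binom m2$ pairs proves the lemma. □

The next lemma says that similar labelings have nearby encodings. It also says that the labelings correlated with a fixed vector lie close to a short list.

**Lemma 2.3.** *Assume (2).*

*(a) For all $x,y\in X$,*
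$$\Pr_\theta\big[\operatorname{sign}\langle\theta,\xi(x)\rangle\ne\operatorname{sign}\langle\theta,\xi(y)\rangle\big]\le6\sqrt{k(1-\operatorname{agr}(x,y))}.$$

*(b) For every $v$ with $|v|\le1$, there is a list of $L$ labelings such that every $x$ with $|\langle v,\xi(x)\rangle|>\eta$ has agreement at least $0.9$ with a member of the list.*

*Proof.* (a) The probability is the angle between $\xi(x)$ and $\xi(y)$ divided by $\pi$, which is at most $|\xi(x)-\xi(y)|/2$. By (2),
$$|\xi(x)-\xi(y)|\le\frac{2|\Gamma\psi(x)-\Gamma\psi(y)|}{|\Gamma\psi(x)|}\le8|\psi(x)-\psi(y)|.$$
Finally, $|\psi(x)-\psi(y)|^2=2(1-\operatorname{agr}(x,y)^k)\le2k(1-\operatorname{agr}(x,y))$, and $4\sqrt2<6$.

(b) Scan the labelings with $|\langle v,\xi(x)\rangle|>\eta$ in a fixed order. Keep a labeling if its agreement with every one kept earlier is below $0.9$. It suffices to show that fewer than $L$ are kept, since the list can then be padded.

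Suppose that $x^1,\dots,x^L$ are kept. Let $z=\sum_b\pm\psi(x^b)$, where the $b$-th sign is that of $\langle v,\xi(x^b)\rangle$. Since $0.9^k\le1/L$, we have $|z|^2\le L+L^2\cdot0.9^k\le2L$. Then (2) gives
$$L\eta/2<\langle v,\Gamma z\rangle\le2\sqrt{2L}.$$
This says $L<32/\eta^2$, a contradiction. □

We next make use of the fact that the points are whole cells.

**Lemma 2.4.** *Let $w$ be a view with $\Omega_w\ne\emptyset$. Let $g:\mathbb R^d\to\{\pm1\}$ be constant on each cell of $w$, and let $\operatorname{area}(g)$ be the total area of the facets across which $g$ changes sign. Put*
$$F(\theta)=\mathbb E_Z\,g(\theta\cos\eta+Z\sin\eta).$$
*Then $|\nabla F|\le1/\eta$ everywhere. Moreover, there is a function $A\ge0$ with $\mathbb E_\theta A(\theta)=2\operatorname{area}(g)$ such that*
$$\langle\nabla F(\theta),v\rangle\le A(\theta)\max_{x\in\Omega_w}|\langle v,\xi(x)\rangle|\qquad\text{for all }\theta,v\in\mathbb R^d.$$

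*Proof.* Let $p_\theta$ be the density of $\theta\cos\eta+Z\sin\eta$ for fixed $\theta$, so that $F(\theta)=\int g(y)p_\theta(y)\,dy$. Differentiating the density gives
$$\nabla F(\theta)=\cot\eta\cdot\mathbb E_Z[g(\theta\cos\eta+Z\sin\eta)Z].$$
The inner product of this expectation with any unit vector is at most $\mathbb E|Z_1|=\sqrt{2/\pi}$. Hence $|\nabla F|\le\cot\eta\le1/\eta$.

We also have $\nabla_\theta p_\theta(y)=-\cos\eta\,\nabla_yp_\theta(y)$. Apply the divergence theorem in each cell. The two contributions of a facet cancel when $g$ has the same value on both sides. What remains is
$$\nabla F(\theta)=2\cos\eta\sum_E\mathbf n_E\int_Ep_\theta,$$
where $E$ ranges over the facets across which $g$ changes sign, and $\mathbf n_E$ is the unit normal pointing to the side where $g=1$.

Each $\mathbf n_E$ equals $\pm\xi(x)$ for some $x\in\Omega_w$. So the stated inequality holds with $A(\theta)=2\sum_E\int_Ep_\theta$. Since $\mathbb E_\theta p_\theta(y)$ is the standard Gaussian density at $y$, we get $\mathbb E_\theta A=2\operatorname{area}(g)$. □

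**Lemma 2.5.** *For every measurable $g:\mathbb R^d\to\{\pm1\}$ there is a vector field $v_g$, with $|v_g|\le3$ everywhere, such that*
$$\mathbb E_\theta\big[g(\theta)(F(\theta)-F(-\theta))\big]=\mathbb E_\theta\langle\nabla F(\theta),v_g(\theta)\rangle$$
*for every smooth $F$ with bounded gradient.*

*Proof.* Define
$$v_g(\theta)=\int_0^\pi\mathbb E_Z[g(\theta\cos\phi+Z\sin\phi)Z]\,d\phi.$$
The integrand has norm at most $\sqrt{2/\pi}$, so $|v_g|\le\sqrt{2\pi}<3$.

Let $\theta_\phi=\theta\cos\phi+Z\sin\phi$ and $Z_\phi=\theta\sin\phi-Z\cos\phi$. As $\phi$ goes from $0$ to $\pi$, the path $\theta_\phi$ goes from $\theta$ to $-\theta$ with velocity $-Z_\phi$. Therefore
$$F(\theta)-F(-\theta)=\int_0^\pi\langle\nabla F(\theta_\phi),Z_\phi\rangle\,d\phi.$$
Multiply by $g(\theta)=g(\theta_\phi\cos\phi+Z_\phi\sin\phi)$ and take expectations. For each $\phi$ the pair $(\theta_\phi,Z_\phi)$ has the same distribution as $(\theta,Z)$, which gives the identity. □

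### 2.4. The NO instance

The simulator has no guarantee on an unsatisfiable formula. The following proof uses only the checks that the reduction performs.

**Lemma 2.6.** *If $\varphi$ is unsatisfiable and the reduction does not abort, then $c_1(\rho)>K$.*

*Proof.* Fix the outcome of the reduction and suppose that $c_1(\rho)\le K$. Let $f$ be the random function from Fact 1.8, and write $f_w(\theta)=f([w,\theta])$, with the value $1$ on the hyperplanes. Every $\Omega_w$ is nonempty, since the validity checks were passed. Let $F_w$ and $A_w$ be given by Lemma 2.4 for $g=f_w$.

Take a random view $w$ and its perturbation $w'$, independently of $f$ and $\theta$. We derive contradictory bounds on
$$Q=\mathbb E\big[f_{w'}(\theta)\,(F_w(\theta)-F_w(-\theta))\big].$$

*Four properties of $f$.* First, the points $[w,\theta]$ and $[w,-\theta]$ have opposite signs on every valid labeling, so their distance is $1+\lambda$. Hence
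$$\Pr[f_w(\theta)\ne f_w(-\theta)]\ge\tfrac12(1-e^{-2})>0.43.\tag{5}$$

Second, for each fixed $x$, the hyperplane $\xi(x)^\perp$ separates $\theta$ from $\theta\cos\eta+Z\sin\eta$ with probability $\eta/\pi$. Averaging over $\nu_{ww}$ in (3) gives
$$\Pr[f_w(\theta)\ne f_w(\theta\cos\eta+Z\sin\eta)]\le K(\eta/\pi+\lambda).\tag{6}$$

Third, fix $w$, $J$ and $w'$. For every assignment in the support of $\nu_{ww'}$, the labelings it induces on $w$ and on $w'$ agree on all players outside $J$. By Lemma 2.3(a), the expected distance between $[w,\theta]$ and $[w',\theta]$ is at most $6\sqrt{k|J|/m}+\lambda$. Since $\mathbb E[k|J|/m]=\eta^2$, Jensen's inequality gives
$$\Pr[f_w(\theta)\ne f_{w'}(\theta)]\le K(6\eta+\lambda).\tag{7}$$

Fourth, fix $w$. For each hyperplane $P$ of its arrangement, let $\nu(P)$ be the probability under $\nu_{ww}$ that the induced labeling $x$ has $\xi(x)^\perp=P$. Two cells that share a facet in $P$ lie on the same side of every other hyperplane, so their distance is $\nu(P)+\lambda$. The facets in $P$ have total area $1/\sqrt{2\pi}$. There are at most $2^r=1/\lambda$ hyperplanes, and $\sum_P\nu(P)=1$. Therefore
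$$\mathbb E_{f,\theta}A_w(\theta)=2\,\mathbb E_f\operatorname{area}(f_w)\le\frac{2K}{\sqrt{2\pi}}\sum_P(\nu(P)+\lambda)\le2K.\tag{8}$$

*A lower bound on $Q$.* By (5), we have $\mathbb E[f_w(\theta)(f_w(\theta)-f_w(-\theta))]>0.86$. Replacing the first factor by $f_{w'}(\theta)$ changes this expectation by at most four times the probability in (7). Replacing $f_w$ by $F_w$ in the second factor then changes it by at most $2\,\mathbb E|f_w-F_w|$, which is four times the probability in (6). Thus
$$Q\ge0.86-4K(6\eta+\eta/\pi+2\lambda)\ge0.86-28K\eta=0.58.$$

*An upper bound on $Q$.* Let $v_{w'}$ be the vector field of Lemma 2.5 for $g=f_{w'}$. Let $\bar v_w(\theta)$ be the average of $v_{w'}(\theta)$ over the perturbations $w'$ of $w$. Then
$$Q=\mathbb E_{f,\theta,w}\langle\nabla F_w(\theta),\bar v_w(\theta)\rangle.$$

Fix $f$ and $\theta$. The vector $v_{w'}(\theta)/3$ has norm at most $1$ and now depends only on $w'$. Applying Lemma 2.3(b) to it gives a list $B_1(w'),\dots,B_L(w')$. This defines $L$ functions from views to labelings. Call $w$ *exceptional* if it is bad for at least one of them. The random view $w$ is independent of $f$ and $\theta$, so Lemma 2.2 gives
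$$\Pr_w[w\text{ is exceptional}]\le32Lm^6s/\beta^2=0.032\,\eta.$$

Suppose that $w$ is not exceptional, and let $x\in\Omega_w$. If $|\langle v_{w'}(\theta),\xi(x)\rangle|>3\eta$, then $x$ has agreement at least $0.9$ with some $B_b(w')$. This happens with probability at most $L\beta=\eta$ over $w'$. The inner product never exceeds $3$ in absolute value, so
$$|\langle\bar v_w(\theta),\xi(x)\rangle|\le6\eta.$$
This holds for every $x\in\Omega_w$. Lemma 2.4 therefore gives
$$\langle\nabla F_w(\theta),\bar v_w(\theta)\rangle\le6\eta A_w(\theta).$$

For an exceptional $w$, the same inner product is at most $|\nabla F_w|\,|\bar v_w|\le3/\eta$. Averaging over $w$, $f$ and $\theta$, and using (8), we obtain
$$Q\le6\eta\cdot2K+\frac3\eta\cdot0.032\,\eta=0.216.$$
This contradicts $Q\ge0.58$. □

### 2.5. Putting it all together

The parameters satisfy
$$L=O(K^2),\qquad k,\ell=O(\log K),\qquad m=O(K^2\log^2K),$$
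and consequently
$$r=O(K^4\log^5K),\qquad d=O(K^6\log^5K).$$
There are $n^{O(r)}$ views, and each has at most $(2^r+1)^d$ cells. Hence
$$N\le n^{O(r)}\,2^{O(rd)}=n^{O(K^4\log^5K)}\,2^{O((K\log K)^{10})}.$$
The vectors $\psi(x)$ have dimension $2^{O(m\ell k)}$, and $|T|=2^{O(rL)}$. So every step of the reduction takes time polynomial in this bound on $N$. Padding $\varphi$ does not affect the bound. Together with Lemmas 2.1 and 2.6, this proves Theorem 1.2.

*Proof of Corollary 1.3.* Take $K=\lceil(\log n)^{1/6}\rceil$. The running time and $N$ are then at most
$$2^{O((K\log K)^{10})}\le n^{O(\log n)}.$$
Also $(\log N)^{1/10-\varepsilon}=O((K\log K)^{1-10\varepsilon})=o(K)$. A distinguishing algorithm would therefore decide 3SAT in randomized time $n^{O(\log n)}$.

An embedding algorithm would do the same. Run it on $\rho$ for its allotted time, and accept if it returns an embedding of distortion at most $K$. This condition can be checked in polynomial time. □

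## 3. Hardness of rounding for SPARSEST-CUT

An instance of SPARSEST-CUT with general demands consists of nonnegative capacities $c$ and demands $h$, both indexed by the pairs of points of $V$. The *sparsity* of a distance function $\rho$ with $h\cdot\rho>0$ is $(c\cdot\rho)/(h\cdot\rho)$. The sparsity of a cut $S$ is that of $\delta_S$.

An *$\alpha$-rounding algorithm* receives $c$, $h$ and an $\ell_1$ metric $\rho$ with $h\cdot\rho>0$. It returns a cut whose sparsity is at most $\alpha$ times that of $\rho$. A cut that is at least as good as $\rho$ always exists, because $\rho$ is a nonnegative combination of cuts.

An ordinary $\alpha$-approximation algorithm is an $\alpha$-rounding algorithm that ignores $\rho$. So Corollary 1.4 includes the hardness of finding an approximately sparsest cut. The next lemma uses the duality method of Carr and Vempala [9].

**Lemma 3.1.** *Let $\alpha$ be a positive integer. Using an $\alpha$-rounding algorithm as an oracle, one can embed a given $\ell_1$ metric into $\ell_1$ with distortion at most $2\alpha$ in polynomial time.*

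*Proof.* Given $\rho$, consider the following system in the variables $c,h\ge0$:
$$h\cdot\rho=1,\qquad c\cdot\rho\le\frac1{2\alpha},\qquad c\cdot\delta_S\ge h\cdot\delta_S\quad\text{for all }S\subseteq V.$$
If $(c,h)$ satisfies the first two constraints, the oracle returns a cut of sparsity at most $1/2$. That cut violates a constraint of the third kind. So we can find a violated constraint at every point.

The ellipsoid method [14] therefore establishes infeasibility after polynomially many oracle calls. Let $\mathcal S$ be the family of cuts returned. The same run shows that the system is still infeasible when $S$ is restricted to $\mathcal S$.

Now consider the polynomial-size system
$$\rho\le\sum_{S\in\mathcal S}y_S\delta_S\le2\alpha\rho,\qquad y\ge0.$$
If it were infeasible, Farkas' lemma would give $c,h\ge0$ with $h\cdot\rho>2\alpha\,c\cdot\rho$ and $c\cdot\delta_S\ge h\cdot\delta_S$ for all $S\in\mathcal S$. After scaling, these would solve the restricted system. Hence a solution $y$ exists, and linear programming finds one. The required embedding is $a\mapsto(y_S\mathbf 1_S(a))_{S\in\mathcal S}$. □

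*Proof of Corollary 1.4.* Choose $K$ as in Section 2.5 and let $\alpha=\lfloor K/2\rfloor$. For large $n$, the assumed algorithm is an $\alpha$-rounding algorithm on instances of the size that the reduction produces. Run the procedure of Lemma 3.1 on $\rho$ for its allotted time, and accept if it returns an embedding of distortion at most $K$. By Theorem 1.2, this decides 3SAT in randomized time $n^{O(\log n)}$. □

## 4. Hardness for graph metrics

**Lemma 4.1.** *Let $\rho$ be a metric with integer distances. Form an unweighted graph $G$ by joining every two points $a,b$ by a new path with $\rho(a,b)$ edges, and let $\rho_G$ be its shortest-path metric. Then $c_1(\rho_G)\ge c_1(\rho)$. If $c_1(\rho)=1$, then $c_1(\rho_G)\le4$.*

*Proof.* By the triangle inequality, $\rho_G$ agrees with $\rho$ on the original points. This gives the first claim.

Let $\Phi$ be an isometric embedding of $\rho$, and extend it to each path by linear interpolation. Add one coordinate for each path. On that path, its value is the number of edges to the nearer endpoint, and elsewhere it is zero. Along an edge of $G$, the interpolated part moves by $1$ and the new coordinates move by at most $1$. So distances expand by a factor of at most $2$.

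Two vertices on a common path are not contracted, because of the interpolated part. Suppose that $z,z'$ lie on no common path. Let $a,a'$ be their nearest original points, at distances $j,j'$. The new coordinates contribute $j+j'$ to the embedded distance. The interpolated part contributes at least $\rho(a,a')-j-j'$. So the embedded distance is at least
$$\max\{j+j',\ \rho(a,a')\}\ge\tfrac12\rho_G(z,z').\qquad\square$$

The distances in (3) are multiples of $1/M$ and are at most $2$. After scaling by $M$, Lemma 4.1 gives a graph with $O(N^2M)$ vertices. This is still $2^{O((K\log K)^{10})}$ for the choice of $K$ in Section 2.5. When the reduction aborts, its output is already a graph metric. Corollary 1.5 now follows in the same way as Corollary 1.3.

## 5. Concluding remarks

Our results do not determine the approximability of $c_1$. The lower bound has exponent $1/10$, while the known algorithm has exponent $1/2$. The loss comes from the bound $2^{O(rd)}$ on the number of cells. Up to logarithmic factors, $r=K^4$ and $d=K^2r$. A version of Lemma 2.2 with shorter labelings would improve the exponent directly.

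The reduction is randomized, and for polylogarithmic factors it takes quasi-polynomial time. We have not proved these factors under $\mathrm P\ne\mathrm{NP}$ alone. The proof is also specific to $\ell_1$, since it decomposes an embedding into cuts.

Finally, we obtain nothing for uniform demands, another question raised in [11]. Inequality (5) uses the antipodal pairs $[w,\theta]$ and $[w,-\theta]$ to force the cut to depend on $\theta$. A balanced cut may depend on the view alone, and our argument does not exclude such cuts.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

[2] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *Journal of the AMS*, 21(1):1–21, 2008.

[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

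[4] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1):291–301, 1998.

[5] D. Avis and M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks*, 21(6):595–617, 1991.

[6] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

[7] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

[8] A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *Proceedings of FOCS*, 2020.

[9] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3):343–352, 2002.

[10] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. Preprint, 2024.

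[11] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating Multicut and Sparsest-Cut. In *Proceedings of CCC*, 2005. Journal version: *Computational Complexity*, 15(2):94–114, 2006.

[12] J. Chuzhoy and J. Naor. The hardness of metric labeling. *SIAM Journal on Computing*, 36(5):1376–1386, 2007.

[13] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] T. Gur, J. O'Connor, and N. Spooner. A zero-knowledge PCP theorem. In *Proceedings of STOC*, 2025. Numbering follows arXiv:2411.07972.

[16] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, pages 767–775, 2002.

[17] S. Khot and R. Saket. Hardness of embedding metric spaces of equal size. In *Proceedings of APPROX*, 2007.

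[18] S. Khot and N. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62(1), 2015.

[19] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[20] J. Matoušek and A. Sidiropoulos. Inapproximability for metric embeddings into $\mathbb R^d$. In *Proceedings of FOCS*, 2008.

[21] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Annals of Mathematics*, 188(1):171–279, 2018.

[22] OpenAI. The Unique Games Theorem. Manuscript, github.com/openai/math, 2026.

[23] OpenAI. Constant-factor hardness of Min-UnCut. Manuscript, github.com/openai/math, 2026.

[24] OpenAI. Constant-factor hardness of uniform sparsest cut. Manuscript, github.com/openai/math, 2026.

[25] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Manuscript, github.com/openai/math, 2026.

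[26] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

[27] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

## A. The two-prover game

*Proof of Lemma 1.6.* We may assume that, on each random string, the verifier of Theorem 1.1 reads between $1$ and $q_0=O(1)$ distinct positions. Consider the following game. The first prover receives a uniformly random string of the verifier, and answers with values for the positions that it queries. The second prover receives one of those positions, chosen uniformly, and answers with a bit. The answers are accepted if the first satisfies the verifier and agrees with the second.

A proof that is accepted with probability $1$ supplies answers that always win. Suppose instead that $\varphi$ is unsatisfiable. A deterministic strategy of the second prover is a proof, and the verifier rejects it on at least half of the random strings. On each such string, an answer that satisfies the verifier must differ from this proof in at least one position. So the value of the game is at most $1-1/(2q_0)$.

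Raz's theorem [27] states that if a game has value at most $1-\gamma$ and answer sets of bounded size, then its $j$-fold parallel repetition has value at most $2^{-\kappa j}$. Here $\kappa>0$ depends only on $\gamma$ and the size bound. Thus $j=O(\log(1/s))$ repetitions give value at most $s$.

The repeated game has $n^{O(j)}$ question pairs, and each question names at most $\ell=q_0j$ positions. Answers are read as bit strings in the order of those positions, ignoring the padding. The answers supplied by a proof that is always accepted win in every coordinate. □
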